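# Bayesian Non-rigid Registration of Pure Noise: A log³ N Law for Spurious Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much mutual information the Bayesian registration method of Zhang and Rangarajan reports when the two images are unrelated. The fixed image has $N$ i.i.d. pixels. The moving image is independent Gaussian white noise, interpolated bilinearly and then sorted into fixed bins. The thin-plate weight $\lambda$ is fixed, and we minimize globally over warps that keep distinct pixels at least half a pixel apart. We prove that, as $N\to\infty$, the reported mutual information has exact order $(\log N)^3/(\lambda N)$. If the moving image has two bins split at its mean, the reported value is asymptotic to $\kappa^4(\log N)^3/(\pi^2\lambda N)$, and the deformation penalty is asymptotically half of it. Here $\kappa$ is a constant attached to a thin plate in a Brownian potential, whose existence we establish. With fixed Lipschitz Parzen windows in place of the bins, the reported value drops to $O(\log N/N)$.

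## 1 Introduction

Multimodality registration commonly proceeds by maximizing the empirical mutual information (EMI) between a fixed image and a warped moving image [10], [19]. A flexible warp can also align noise. To interpret the final score, one must therefore know what the same procedure would report if there were nothing to align.

Zhang and Rangarajan [20] register planar images by a maximum *a posteriori* (MAP) estimate, built from bilinear interpolation, binned intensities and a thin-plate prior. They control overfitting by counting configurations of the displacement field, and they leave open what the penalty does to that count. We study their objective on independent images and determine the size of the spurious information it produces.

The answer comes from a coincidence among their design choices, which we first describe informally. A bump of height $h<1$ pixel on a block of side $s$ has bending energy of order $h^2/s^2$. It moves about $hs^2$ pixels into another bin, and so changes the correlation sum with the fixed image by about $\sqrt{hs^2}$. For $h=\delta s^2$, the cost is $\delta^2s^2$ and the gain is $\delta^{1/2}s^2$. Both are proportional to the area of the block. Hence all of the roughly $\log N$ available scales are equally profitable, and their gains accumulate.

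In earlier work, Pluim et al. [13] and Aljabar et al. [1] documented interpolation artifacts in rigid and non-rigid registration. Rohlfing [15] showed that meaningless warps can score well, and Raman and Varshney [14] analyzed EMI maximization over polynomially many pixel permutations.

Mathematically, our closest predecessors concern curves. They are the $\log^{3/4}$ matching theorem of Leighton and Shor [9], its proof by Talagrand's ellipsoid theorem [17], and the existence of limiting constants for curves in a Brownian potential [12], [11], [6]. Those limit theorems use superadditivity over scales, and [11], [6] give error terms finer than ours. Higher-order energies and higher codimension are suggested in [11] as possible extensions. Surfaces with Dirichlet energy in such potentials are studied in [7].

Our Theorem 2 obtains a limiting constant for a two-dimensional, vector-valued plate. It borrows the scale-by-scale construction from these works, but replaces their small-scale cutoff with a bound on the number of configurations, the quantity emphasized in [20]. We know of no earlier result on the null behavior of the penalized registration score.

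## 2 Bayesian registration of independent images: Deriving the limit

### 2.1 Images, bins and the joint histogram

Let $\Omega=\{1,\dots,n\}^2$, $N=n^2$ and $\ell=\log N$. The binned fixed image $(A_x)_{x\in\Omega}$ is i.i.d. on $K_1\ge2$ labels, with probabilities $p_a>0$. The moving image $(Y_y)_{y\in\mathbb Z^2}$ is i.i.d. standard Gaussian and independent of $A$. We write $Y(z)$ for its bilinear interpolation.

Thresholds $\theta_1<\dots<\theta_{K_2-1}$ divide the real line into $K_2\ge2$ bins, each closed on the left. For a displacement field $u$, let $B_x(u)$ be the bin of $Y(x+u(x))$. Let $\hat P_u$ be the joint histogram of the pairs $(A_x,B_x(u))$, with marginals $\hat p,\hat q$ and mutual information $EMI(u)$, in nats.

Compared with [20], we fix the thresholds in advance, omit presmoothing, and take the histogram limit $\sigma\to0$ of their density estimator.

### 2.2 The MAP objective

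The MAP data term $-\frac1N\sum_x\log\hat P_u(A_x\mid B_x(u))$ equals the entropy of $\hat p$ minus $EMI(u)$. Up to a constant, the objective is therefore

$$E(u)=-EMI(u)+\lambda\|Lu\|^2,\qquad \|Lu\|^2=\int_{(0,n)^2}|u_{11}|^2+2|u_{12}|^2+|u_{22}|^2 .$$

Let $\mathcal U$ consist of all $u\in H^2((0,n)^2;\mathbb R^2)$ with $|u|\le2n$ such that the points $x+u(x)$, $x\in\Omega$, are at least $1/2$ apart. No boundary condition is imposed. Section 3.2 shows that the separation condition cannot simply be dropped.

A *MAP registration* is any $\hat u\in\mathcal U$ with $E(\hat u)\le\inf_{\mathcal U}E+1/N$. With $w(u)=n\|Lu\|$, we have

$$N E(u)=-N\,EMI(u)+\lambda w(u)^2. \tag{1}$$

### 2.3 Behavior of the MAP minimizer

The true mutual information is zero for every fixed $u$. Our question is the following.

*How large is $EMI(\hat u)$?*

To state the constant we need a continuum problem. Let $S=(0,1)^2$, and let $\|v\|^2$ be the thin-plate energy of $v:S\to\mathbb R^2$. Define

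$$V_0=\{v\in H_0^2:\|v\|\le1\},\qquad V=\{v\in H^2:\|v\|\le1,\ v\perp\text{affine maps in }L^2\}.$$

Both sets are bounded in $H^2$, and hence in the uniform norm. Let $G$ be the centered Gaussian process with

$$G(0)=0,\qquad \mathbb E\,(G(v)-G(v'))^2=\int_S|v-v'|.$$

It exists because its covariance is an integral of covariances of Lévy's Brownian motion on $\mathbb R^2$. Put

$$\gamma_0(D)=\sup\Big\{\mathbb E\max_{v\in F}G(v):F\subset V_0,\ |F|\le e^D\Big\},$$

and define $\gamma(D)$ in the same way with $V$ in place of $V_0$.

**Theorem 1.** *Fix $\lambda>0$, the law $p$ and the thresholds, and let $N\to\infty$.*

*(a) There are $c,C>0$, depending only on $p$ and the thresholds, such that with probability tending to one every MAP registration satisfies*
$$c\,\frac{\log^3N}{\lambda N}\le EMI(\hat u)\le C\,\frac{\log^3N}{\lambda N}.$$

*(b) If $K_2=2$ and $\theta_1=0$, then for every $K_1$ and $p$, in probability,*
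$$\frac{\lambda N\,EMI(\hat u)}{\log^3N}\to\frac{\kappa^4}{\pi^2},\qquad \frac{\lambda\|L\hat u\|^2}{EMI(\hat u)}\to\frac12,$$
*where $\kappa$ is the constant of Theorem 2.*

**Theorem 2.** *There is $\kappa\in(0,\infty)$ such that $\gamma_0(D)\sim\gamma(D)\sim\kappa\log^{3/4}D$ as $D\to\infty$.*

Below, "w.h.p." means with probability tending to one. The constants $c,C$ may change from line to line and may depend on the parameters held fixed, but never on $N$. Besides standard concentration and chaining bounds, we use three known results.

- **Entropy** [3]. The unit ball of $H^2(S;\mathbb R^2)$ can be covered by $e^{C/\epsilon}$ sets of uniform diameter $\epsilon\le1$.
- **Ellipsoid theorem** [17, Section 4.1]. An ellipsoid in Hilbert space whose $k$th semi-axis is at most $C/k$ has subsets $T_j$ with $|T_0|=1$, $|T_j|\le2^{2^j}$ and $\sup_v\sum_j4^j\operatorname{dist}(v,T_j)^2\le C'$.
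- **Comparison** (see [4]). If centered Gaussian processes on a finite set $F$ satisfy $\mathbb E(Z_f-Z_g)^2\le\mathbb E(Z'_f-Z'_g)^2+\sigma^2$ for all $f,g$, then
$$\mathbb E\max Z\le\mathbb E\max Z'+\sigma\sqrt{\log|F|}. \tag{2}$$

For (2), add independent $N(0,\sigma^2/2)$ variables to $Z'$ and apply the Sudakov–Fernique inequality.

### 2.4 A plate in a Brownian potential

Three properties of $G$ follow from its covariance. For deterministic $s$, the process $G(s+\cdot)-G(s)$ has the law of $G$. For real $t$, the process $G(t\,\cdot)$ has the law of $|t|^{1/2}G$. Finally, $G$ is additive over disjoint supports, and its restrictions to functions supported in disjoint regions are independent.

For $F\subset V_0$ and an integer $k\ge1$, cut $S$ into $k^2$ tiles $x_Q+S/k$. Let $F^{[k]}$ be the set of functions equal to $k^{-2}f_Q(k(x-x_Q))$ on each tile $Q$, with arbitrary $f_Q\in F$. On each tile the process is a copy of $k^{-2}G$. Hence

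$$F^{[k]}\subset V_0,\qquad |F^{[k]}|=|F|^{k^2},\qquad \mathbb E\max_{F^{[k]}}G=\mathbb E\max_FG. \tag{3}$$

The members of $F^{[k]}$ are bounded by $Ck^{-2}$.

**Lemma 1.** *Let $F$ lie in the unit ball of $H^2$, with $|F|\le e^D$ and $D\ge2$. If $Z$ is a centered Gaussian process with $\mathbb E(Z_v-Z_{v'})^2\le\|v-v'\|_{L^2}$, then $\mathbb E\max_FZ\le C\log^{3/4}D$.*

*Proof.* Piecewise affine functions on $m^2$ tiles form a space of dimension $6m^2$ and approximate the ball within $Cm^{-2}$ in $L^2$. So the ball is an ellipsoid in $L^2$ with semi-axes at most $C/k$.

Take the sets $T_j$ of the ellipsoid theorem and move each of their points to a nearest point of $F$. This at most doubles the distances from points of $F$. From some $j_0\le C\log D$ onward we may take $T_j=F$. Generic chaining and Hölder's inequality give

$$\mathbb E\max_FZ\le C\max_{v\in F}\sum_{j<j_0}\big(2^j\operatorname{dist}(v,T_j)\big)^{1/2}\le Cj_0^{3/4}.\qquad\square$$

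**Lemma 2.** *There are absolute constants $C_0,C$ such that, for $D\ge1$, an integer $M\ge2$ and $k=\lceil(C_0DM^5)^{1/2}\rceil$,*
$$\gamma_0(k^{2M+2})\ge(1-C/M)\,M^{3/4}\,\gamma_0(D).$$

*Proof.* Take $F\subset V_0$ with $|F|\le e^D$, and replace it by $F\cup(-F)$. Then $|F|\le e^{2D}$, and $m=\mathbb E\max_FG$ has not decreased. Put $F_j=F^{[k^j]}$, $\Sigma_0=\{0\}$ and $\Sigma_j=F_1+\dots+F_j$. Then $\log|\Sigma_j|\le4Dk^{2j}$.

Fix $j\le M$ and a deterministic $s\in\Sigma_{j-1}$. Let $v_j(s)$ be the almost surely unique maximizer of $G(s+v)-G(s)$ over $F_j$, and let $\Delta_j(s)$ be the maximum. The maximization separates over tiles, so $\Delta_j(s)$ is distributed as an average of $k^{2j}$ independent copies of $\max_FG$. Gaussian concentration gives

$$\Pr\big(\Delta_j(s)<m-1/M\big)\le\exp(-ck^{2j}/M^2).$$

The pieces of $v_j(s)$ on different tiles are independent. They are also symmetric in law, because $F=-F$. A tile $Q$ contributes at most $k^{-j}\|s\|_Q$ in absolute value to the thin-plate inner product $\langle s,v_j(s)\rangle$, where $\|s\|_Q^2$ is the energy of $s$ in $Q$. Since $\|s\|\le M$, Hoeffding's inequality gives

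$$\Pr\big(\langle s,v_j(s)\rangle>1/M\big)\le\exp(-k^{2j}/(2M^4)).$$

The probability that either event occurs for some $j$ and some $s\in\Sigma_{j-1}$ is at most

$$\sum_{j=1}^M2\exp\big(4Dk^{2j-2}-ck^{2j}/M^4\big)\le1/M$$

when $C_0$ is large. Outside that event, the recursion $s_0=0$, $s_j=s_{j-1}+v_j(s_{j-1})$ yields

$$G(s_M)\ge Mm-1,\qquad\|s_M\|^2\le M+2.$$

Let $F'=\{0\}\cup\{s\in\Sigma_M:\|s\|^2\le M+2\}$. Then $\log|F'|\le k^{2M+2}$ and $(M+2)^{-1/2}F'\subset V_0$. Since $\max_{F'}G\ge0$ always,

$$\gamma_0(k^{2M+2})\ge(M+2)^{-1/4}(1-1/M)(Mm-1).$$

Take the supremum over $F$ and use $\gamma_0(D)\ge\gamma_0(1)>0$. $\square$

**Proof of Theorem 2.** Put $\rho(t)=\gamma_0(e^t)/t^{3/4}$. It is positive, and by Lemma 1 it is bounded for $t\ge1$.

Let $t$ be large and $t^2\le t'\le t^4$. Apply Lemma 2 with $D=e^t$ and $M=\lfloor t'/(t+16\log t)\rfloor-1$. Since $M\le t^3$,

$$\log k^{2M+2}\le(M+1)(t+5\log M+C)\le t'.$$

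Also $M\ge t/2$ and $M=(t'/t)(1-O(\log t/t))$. Therefore

$$\rho(t')\ge(1-C\log t/t)\,\rho(t). \tag{4}$$

Every $t'\ge t^2$ is obtained by repeated squaring from a point of $[t^2,t^4]$. The losses in (4) along this sequence sum to $O(\log t/t)$, so (4) holds for all $t'\ge t^2$ with a larger $C$. Letting first $t'$ and then $t$ tend to infinity shows that $\rho$ has a limit $\kappa\in(0,\infty)$.

We now remove the boundary condition. Given $\eta\in(0,1)$, choose $\chi\in C_c^\infty(S)$ with $0\le\chi\le1$ and $\chi=1$ outside a set of area $\eta$. Then $\|\chi g\|\le\|g\|+C_\chi\|g\|_{H^1}$. The set $V$ is compact in $H^1$. Hence there is a finite-rank projection $\Pi$, orthogonal for $\|\cdot\|$, such that $g=v-\Pi v\in V$ satisfies $\|\chi g\|\le1+\eta$ for all $v\in V$.

Write $v=\chi g+(1-\chi)g+\Pi v$. By the triangle inequality in $L^1$ and (2), the expected maximum of $G(v)$ is at most the sum of the expected maxima for these three parts.

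The first part lies in $(1+\eta)V_0$. For the second, $\int(1-\chi)|g-g'|\le\eta^{1/2}\|g-g'\|_{L^2}$, so Lemma 1 applies. The third lies in a bounded finite-dimensional set, where Dudley's bound gives a constant. Thus

$$\gamma(D)\le(1+\eta)^{1/2}\gamma_0(D)+C\eta^{1/4}\log^{3/4}D+C_\eta,$$

with $C$ independent of $\eta$. Conversely, splitting off the affine projection of $v\in V_0$ gives $\gamma_0(D)\le\gamma(D)+C$ by the same argument. $\square$

### 2.5 From pixels to the plate

Fix a threshold $\theta$. Put $\psi(z)=\mathbf 1\{Y(z)\ge\theta\}$, $z_*=(\frac12,\frac12)$ and $\varpi(z,z')=\Pr(\psi(z)\ne\psi(z'))$.

**Lemma 3.**

*(i) The probability that $\psi$ is nonconstant on a given disc of radius $r$ is at most $Cr$. In particular, $\varpi(z,z')\le c_+|z-z'|$ for some $c_+$.*

*(ii) For some $c_->0$, we have $\varpi(z,z')\ge c_-|z-z'|$ for $z,z'$ near $z_*$.*

*(iii) If $\theta=0$, one may take $c_+=2/\pi$ and any $c_-<2/\pi$.*

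*Proof.* Write $Y(z)=\sigma(z)\langle e(z),Y\rangle$, where $e(z)$ is the unit vector along the interpolation weights and $\frac12\le\sigma(z)\le1$.

(i) On the unit disc about $z$, the Lipschitz constant of $Y(\cdot)$ is at most $C$ times the norm of the vector of pixel values within distance 3 of $z$. That norm is at most $2|Y(z)|+W$, where $W$ is the norm of the component orthogonal to $e(z)$. The variable $W$ is independent of $Y(z)$ and has bounded mean. For small $r$, nonconstancy therefore forces $|Y(z)-\theta|\le Cr(1+W)$. This has probability at most $Cr$, since $Y(z)$ has bounded density. For larger $r$ the bound is trivial.

(iii) In one dimension, the unit vector along $(1-t,t)$ moves with speed $1/((1-t)^2+t^2)\le2$, with equality at $t=\frac12$. The vector $e(z)$ is a tensor product of two such vectors, and its two partial derivatives are orthogonal. So the angle $\varphi$ between $e(z)$ and $e(z')$ is at most $2|z-z'|$, and $\varphi/|z-z'|\to2$ as $z,z'\to z_*$. For $\theta=0$ we have $\varpi=\varphi/\pi$.

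(ii) Let $d=|z-z'|$. Near $z_*$,
$$Y(z')=(1+O(d))Y(z)+\sigma(z')\sin\varphi\;W',$$
where $W'$ is standard Gaussian and independent of $Y(z)$, and $\sin\varphi\ge d$. If $\theta-d\le Y(z)<\theta$ and $W'$ exceeds a large constant, then $Y(z')\ge\theta$. This event has probability at least $cd$. $\square$

**Lemma 4.** *Let $u,u'\in\mathcal U$. For $x\in\Omega$, let $Z_x\in\{0,1\}$ depend only on the $Y_y$ within distance 3 of $x+u(x)$ or $x+u'(x)$. Put $\mu=\mathbb E\sum_xZ_x$. Then, for $\eta\in(0,1)$ and $t>0$,*
$$\Pr\Big(\Big|\sum_xZ_x-\mu\Big|>\eta\mu+C_\eta t\Big)\le2e^{-t}.$$

*Proof.* We use the coloring argument of [8]. By separation, each $Y_y$ influences boundedly many $Z_x$. So $\Omega$ splits into $J\le C$ classes, within each of which the $Z_x$ are independent. Hölder's inequality gives

$$\mathbb E\,e^{s\sum Z_x}\le\exp\big(\mu(e^{Js}-1)/J\big)\qquad(s\in\mathbb R).$$

Apply Markov's inequality with $s=\pm c\eta$. $\square$

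The next lemma is a Lindeberg replacement in the manner of [5] (see also [16]). It uses the self-concordance of the logistic function [2].

**Lemma 5.** *Let $\xi_x$ be i.i.d. and bounded, with mean 0 and variance 1, and let $g_x$ be i.i.d. standard Gaussian. Let $F\subset\{0,1\}^\Omega$ with $|F|\le e^D$. For $\eta>0$, each of $\mathbb E\max_F\langle\xi,f\rangle$ and $\mathbb E\max_F\langle g,f\rangle$ is at most $1+\eta$ times the other, plus $C_\eta D$.*

*Proof.* The function $z\mapsto\beta^{-1}\log\sum_fe^{\beta\langle z,f\rangle}$ exceeds $\max_f\langle z,f\rangle$ by between $0$ and $D/\beta$. As a function $\phi$ of a single coordinate, it satisfies $\phi''=\beta\phi'(1-\phi')$, so $|\phi'''|\le\beta\phi''$. By Taylor's formula, for centered $Z$,

$$\tfrac12\phi''(0)\,\mathbb E\big[Z^2e^{-\beta|Z|}\big]\le\mathbb E\phi(Z)-\phi(0)\le\tfrac12\phi''(0)\,\mathbb E\big[Z^2e^{\beta|Z|}\big].$$

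Choose $\beta$ small, depending only on $\eta$ and the bound on $\xi_x$. Then $\mathbb E\phi(\xi_x)\le\mathbb E\phi((1+\eta)g_x)$ and $\mathbb E\phi(g_x)\le\mathbb E\phi((1+\eta)\xi_x)$. Replace the coordinates one at a time. $\square$

We also need a Riemann sum estimate. On a cell of side $1/n$, Sobolev's inequality bounds the oscillation of $f$ by $C(\|\nabla f\|_{L^2}+n^{-1}\|\nabla^2f\|_{L^2})$, with the norms taken on that cell. Summing over cells and using Cauchy–Schwarz gives

$$\Big|\sum_{x\in\Omega}|f(x/n)|-N\int_S|f|\Big|\le Cn\|f\|_{H^2}. \tag{5}$$

Call $\xi:\{1,\dots,K_1\}\to\mathbb R$ a *score* if it has mean 0 and variance 1 under $p$. Define

$$X(u)=\sum_{x\in\Omega}\xi(A_x)\,\psi(x+u(x)).$$

**Proposition 1.** *Fix a score, $R\ge1$ and $\eta>0$. W.h.p., for all $w\in[1,Rn]$ and all $u\in\mathcal U$ with $w(u)\le w$,*

$$|X(u)|\le(1+\eta)\,\kappa\,(c_+Nw)^{1/2}(\ell/2)^{3/4}+Cn\big(w^{3/4}+\ell^{1/2}\big), \tag{6}$$

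$$\Big|\sum_x\big[\psi(x+u(x))-\mathbb E\psi(x+u(x))\big]\Big|\le\eta N. \tag{7}$$

*In (7) the expectation is taken with $u$ held fixed.*

*Proof.* After adjusting $\eta$, it suffices to treat the $O(\ell)$ values of $w$ in a fine geometric grid, each with failure probability $O(1/N)$. Fix $w$ and put $D=n\sqrt w$.

*Step 1: a net.* Write $u(x)=\alpha(x)+w\,v(x/n)$, where $\alpha$ is the affine $L^2$ projection of $u$. Then $v\in V$ and $|\alpha|\le Cn$.

Divide the possible $\alpha$ into $N^C$ classes of uniform diameter $1/N$. By the entropy bound, divide $V$ into $e^{CD}$ classes of uniform diameter $1/D$. For each pair of classes that occurs, choose one representative $u\in\mathcal U$ with $w(u)\le w$. There are at most $e^{CD}$ representatives. Every field is within $r=2\sqrt w/n$ of its representative, and $r\le1$ for large $N$.

Call a pixel $x$ *ambiguous* for a representative $u$ if $\psi$ is nonconstant on the disc of radius $r$ about $x+u(x)$. Since $Nr=2D$, Lemmas 3(i) and 4 and a union bound show that, except with probability $e^{-D}$, every representative has at most $CD$ ambiguous pixels. Passing from a field to its representative then changes $X$ and $\sum_x\psi$ by at most $CD$. It changes $\sum_x\mathbb E\psi$ by at most $c_+Nr\le CD$.

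Since $D=O(N^{3/4})$, Lemma 4 and a union bound over the representatives now prove (7).

*Step 2: distances.* Let $d(u,u')$ be the number of pixels with $\psi(x+u(x))\ne\psi(x+u'(x))$. For two representatives in the same affine class, Lemma 3 and (5) give

$$\mathbb E\,d(u,u')\le c_+Nw\int|v-v'|+Cnw.$$

Apply Lemma 4 with $t=CD\le Cnw$ and a union bound. Except with probability $e^{-D}$, all such pairs satisfy

$$d(u,u')\le(1+\eta)c_+Nw\int|v-v'|+Cnw. \tag{8}$$

*Step 3: the maximum.* Condition on a moving image for which these events hold, and fix an affine class. By Lemma 5, we may replace the $\xi(A_x)$ by standard Gaussians, at the cost of a factor $1+\eta$ and an error $CD$. The resulting process has squared increments $d(u,u')$. By (2) and (8), the conditional expected maximum of $X$ over the representatives in this class is at most

$$(1+\eta)^{3/2}(c_+Nw)^{1/2}\gamma(CD)+C\sqrt{nwD}+CD.$$

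The last two terms are at most $Cnw^{3/4}$. By Theorem 2, for large $N$,

$$\gamma(CD)\le(1+\eta)\kappa\big[(\ell/2)^{3/4}+\log^{3/4}(C\sqrt w)\big].$$

The second term in the bracket also contributes at most $Cnw^{3/4}$.

Changing one $A_x$ changes the maximum by $O(1)$. By the bounded differences inequality, the maximum exceeds its conditional mean by at most $Cn\sqrt\ell$, simultaneously for all $N^C$ affine classes, except with probability $1/N$. The same argument applies to $-\xi$. $\square$

**Proposition 2.** *Fix a score and $\eta>0$, and let $w=w_N\in[1,\ell^2]$ be deterministic. W.h.p. some $u\in\mathcal U$ with $w(u)\le w$ and $\sup|u-z_*|=o(1)$ satisfies*
$$X(u)\ge(1-\eta)\,\kappa\,(c_-Nw)^{1/2}(\ell/2)^{3/4}.$$

*Proof.* Let $k=\lceil\ell^2\rceil$. By Theorem 2, choose $F_0\subset V_0$ with $\log|F_0|\le n/k^2$ and $\mathbb E\max_{F_0}G=(1-o(1))\kappa(\ell/2)^{3/4}$. By (3), the set $F=F_0^{[k]}$ has the same expected maximum, and $\log|F|\le n$.

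Consider the fields $u(x)=z_*+w\,v(x/n)$ with $v\in F$. They are within $Cw/k^2=o(1)$ of $z_*$, so they belong to $\mathcal U$. By stationarity, Lemma 3(ii) applies at every pixel. Lemma 4 and (5) show that w.h.p. all pairs satisfy

$$(1-\eta)c_-Nw\int|v-v'|\le d(u,u')+Cnw.$$

Condition on such a moving image. Then (2) and Lemma 5 give

$$\big((1-\eta)c_-Nw\big)^{1/2}\,\mathbb E\max_FG\le(1+\eta)\,\mathbb E[\max X\mid Y]+Cn\sqrt w .$$

By bounded differences, $\max X$ is w.h.p. within $n\sqrt\ell$ of its conditional mean. Both errors are $o(n\sqrt w\,\ell^{3/4})$. Adjusting $\eta$ finishes the proof. $\square$

### 2.6 Proof of Theorem 1

Let $X^*(u)$ be the maximum of $|X(u)|$ over all scores and all thresholds $\theta_b$. The scores form a finite-dimensional sphere and $X$ is linear in the score. So (6) extends to $X^*$ by a finite net, with the largest of the constants $c_+$. Also, $T=\max_\xi|\sum_x\xi(A_x)|$ is at most $n\sqrt\ell$ w.h.p.

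We first convert correlations into information, uniformly over $u\in\mathcal U$ with $w(u)\le Rn$. W.h.p. $\hat p\to p$. By (7), all $\hat q_b$ are bounded below, since each $Y(z)$ is centered Gaussian with variance in $[\frac14,1]$.

Put $\Gamma_{ab}=\hat P_u(a,b)-\hat p_a\hat q_b$. For the threshold $\theta_b$,

$$N\sum_a\xi(a)\sum_{b'>b}\Gamma_{ab'}=X(u)-\Big(\sum_{b'>b}\hat q_{b'}\Big)\sum_x\xi(A_x).$$

The rows and columns of $\Gamma$ sum to zero. In particular,

$$\sum_a\Gamma_{ab}^2/p_a=\max_\xi\Big(\sum_a\xi(a)\Gamma_{ab}\Big)^2.$$

Pinsker's inequality and the bound $EMI\le\chi^2:=\sum_{ab}\Gamma_{ab}^2/(\hat p_a\hat q_b)$ now give

$$c\,(X^*-T)_+^2/N\le N\,EMI\le C\,(X^*+T)^2/N. \tag{9}$$

In case (b), (7) gives $\hat q_b\to\frac12$ uniformly, and (6) gives $X^*=O(N^{7/8})$. Hence $\Gamma\to0$ uniformly, and Taylor expansion gives $EMI=(\frac12+o(1))\chi^2$. As $1/\hat q_1+1/\hat q_2\to4$,

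$$N\,EMI=(2+o(1))\,(X^*+O(T))^2/N. \tag{10}$$

Propositions 1 and 2 therefore yield two statements, each holding w.h.p.

- **Upper bound.** Every $u\in\mathcal U$ with $w(u)\le Rn$ satisfies
$$N\,EMI(u)\le h_+w(u)+C\big(w(u)^{3/2}+\ell^{3/2}\big). \tag{11}$$
- **Lower bound.** For a given $w\in[1,\ell^2]$, some $u\in\mathcal U$ with $w(u)\le w$ satisfies $N\,EMI(u)\ge h_-w$.

Here $h_\pm=C_\pm\ell^{3/2}$, with positive $C_\pm$ depending only on $p$ and the thresholds. In case (b), Lemma 3(iii) and (10) allow $h_\pm=(1\pm\eta)h$ for any $\eta\in(0,1)$, where

$$h=2\kappa^2\cdot\frac2\pi\Big(\frac\ell2\Big)^{3/2}=\frac{\sqrt2}{\pi}\kappa^2\ell^{3/2}.$$

Let $\hat w=w(\hat u)$. Comparing $\hat u$ with $u=0$ in (1) gives $\lambda\hat w^2\le N\log K_1+1$. So (11) applies to $\hat u$ for a suitable $R$. Comparing instead with the field from the lower bound at $w=h_-/(2\lambda)$ gives

$$N\,EMI(\hat u)-\lambda\hat w^2\ge\frac{h_-^2}{4\lambda}-1. \tag{12}$$

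Together, (11) and (12) force $\hat w=O(\ell^{3/2})$. The error in (11) is then $O(\ell^{9/4})$, and completing the square gives

$$\lambda\Big(\hat w-\frac{h_+}{2\lambda}\Big)^2\le\frac{h_+^2-h_-^2}{4\lambda}+o(\ell^3). \tag{13}$$

Thus $\hat w\le h_+/\lambda+o(\ell^{3/2})$, and

$$\frac{h_-^2}{4\lambda}-1\le N\,EMI(\hat u)\le\frac{h_+^2}{\lambda}+o(\ell^3).$$

This proves (a).

In case (b), (13) gives $\hat w=(1+O(\sqrt\eta))\,h/(2\lambda)$. Substituting in (11) and (12),

$$N\,EMI(\hat u)=(1+O(\sqrt\eta))\frac{h^2}{2\lambda},\qquad \lambda\hat w^2=(1+O(\sqrt\eta))\frac{h^2}{4\lambda}.$$

Since $h^2/2=\kappa^4\ell^3/\pi^2$, $\hat w^2=N\|L\hat u\|^2$ and $\eta$ is arbitrary, (b) follows. $\square$

## 3 Comparisons and further results

### 3.1 Parzen windows in place of bins

The cube in Theorem 1 is caused by binning the interpolated intensity. To see this, let $\omega_1,\dots,\omega_{K_2}\ge0$ be fixed Lipschitz functions that sum to one, none identically zero, as in [18]. Define $EMI$ from the table

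$$\hat P_u(a,b)=\frac1N\sum_x\mathbf 1\{A_x=a\}\,\omega_b\big(Y(x+u(x))\big),$$

and keep the objective (1) and the class $\mathcal U$.

**Theorem 3.** *With these windows and fixed $\lambda$, w.h.p. every MAP registration satisfies $EMI(\hat u)\le C\log N/N$.*

*Proof.* Comparison with $u=0$ gives $\lambda\hat w^2\le N\,EMI(\hat u)+1$, so again $\hat w\le Rn$. Each $\omega_b$ is bounded below on some interval. Applying (7) at the endpoints of that interval bounds $\hat q_b$ below. Hence the upper bound in (9) holds, with $X^*$ now the maximum of $|\sum_x\xi(A_x)\omega_b(Y(x+u(x)))|$ over $\xi$ and $b$.

W.h.p. all pixel values that can be sampled are $O(\sqrt\ell)$. The functions $\omega_b(Y(\cdot))$ are then Lipschitz with constant $C\sqrt\ell$ on the sampled region. For $w(u)\le w$ and $0<r\le1$, the vectors $(\omega_b(Y(x+u(x))))_x\in[0,1]^\Omega$ therefore have Euclidean metric entropy at most

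$$C\big(w\sqrt\ell/r+\log(N/r)\big)$$

at radius $nr$. Condition on $Y$ and apply Dudley's bound, bounded differences and a union over dyadic $w$. This gives w.h.p.

$$X^*(u)\le Cn\big(w(u)^{1/2}\ell^{1/4}+\ell^{1/2}\big)\qquad\text{whenever }w(u)\le Rn.$$

So $N\,EMI(u)\le C(w(u)\sqrt\ell+\ell)$. It follows that $\hat w=O(\sqrt\ell)$, and then $N\,EMI(\hat u)=O(\ell)$. $\square$

### 3.2 The set of allowed configurations

The criterion in [20] asks for at most $N^{N^c}$ configurations, with $c<1$. In our model the penalty enforces this bound, once fields with the same binned image are identified. Indeed, every MAP registration has $w(\hat u)\le Rn$. Apply Step 1 of Proposition 1 to all thresholds with $w=Rn$, so that $D=O(N^{3/4})$. W.h.p. there are at most $e^{CD}$ representatives, each with at most $CD$ ambiguous pixels. These fields therefore produce at most $\exp(CN^{3/4})$ distinct binned images.

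The separation condition cannot be dropped. W.h.p. two neighboring pixels of $\Omega$ lie in different bins of the moving image. The segment between them then contains arbitrarily close points $z_0,z_1$ in different bins. Choose a smooth $f$ with values in $[0,1]$ and $f(x)=\mathbf 1\{A_x=1\}$ on $\Omega$, and set

$$x+u(x)=z_0+f(x)(z_1-z_0).$$

The penalty is $\lambda|z_1-z_0|^2\|Lf\|^2$, which is arbitrarily small. Yet $EMI(u)$ equals the binary entropy of $\hat p_1$, which stays bounded away from zero.

By contrast, the warps that give the lower bound in Theorem 1 differ from a half-pixel translation by $o(1)$ pixels everywhere. No fixed tolerance on the size of the non-rigid displacement would exclude them.

## 4 Conclusion

For a Gaussian white noise moving image, an independent i.i.d. fixed image, fixed $\lambda$ and separated warps, we have shown that

i) the MAP registration reports mutual information of exact order $(\log N)^3/(\lambda N)$;

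ii) with two moving-image bins split at the mean, this value has a limiting constant independent of the law of the fixed image, and is asymptotically twice the penalty;

iii) the constant is determined by a plate in a Brownian potential, and is the same for clamped and free boundaries;

iv) fixed Lipschitz windows reduce the spurious information by a factor of order at least $(\log N)^2$.

These statements are asymptotic and concern global near-minimizers, so gradient descent may report less. We have no closed form for $\kappa$. For other binnings of the moving image we prove the order but not the existence of a limit. The difficulty is that the bin probabilities then depend on the subpixel offset, and the half-pixel offset need not be optimal.
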